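# Exact Segmentation of Dependent Subspaces by Multilevel Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank representation (LRR) is block-diagonal when the data comes from independent subspaces. Suppose instead that the dimensions of the subspaces add up to a multiple of the ambient dimension. Known polynomial-time guarantees then need either conditions on the angles or the distribution of the samples, or order $d^2$ samples from each $d$-dimensional subspace. We show that neither is necessary. For all $\omega\ge1$ and $\gamma>0$ there is a constant $\Theta$ with the following property. If any $t\ge\Theta$ of $k\le\omega t$ subspaces are independent, and each carries $\Theta d^{1+\gamma}$ samples in general position, then a multilevel form of LRR finds the exact block-diagonal representation in randomized polynomial time. The method also tolerates intersecting subspaces, adversarial low-rank corruption and adversarial outliers simultaneously. When these have relative size $\varepsilon$, it misclassifies an $O(\varepsilon)$ fraction of the samples, which is optimal up to a constant.

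## 1. Introduction

Subspace segmentation asks for the grouping of a set of vectors according to the linear subspaces that generated them. Liu et al. (2010) proposed to read this grouping from a solution of

$$\min_Z\|Z\|_*\quad\text{s.t.}\quad X=XZ, \tag{1}$$

where the columns of $X$ are the samples. Their main theorem concerns independent subspaces of dimensions $d_1,\dots,d_k$. It states that (1) has a block-diagonal solution whose blocks have ranks $d_1,\dots,d_k$.

For (1) itself, independence cannot be weakened. The unique solution is $X^\dagger X$ (Liu et al., 2013), which has the same rank as $X$, whereas a feasible block-diagonal matrix has rank at least $\sum_a d_a$. Yet the theorem has two features worth keeping: it involves no angles or sampling distribution, and it needs few samples. This paper asks how far both features survive without independence.

**Previous Work.** The relevant guarantees fall into four groups.

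The first group keeps independence for its block-diagonal conclusion. The matrix $X^\dagger X$ is the shape interaction matrix of Costeira & Kanade (1998). Many other objectives share its block-diagonal property (Lu et al., 2019), and it can be recovered in the presence of some outliers (Liu et al., 2012).

Geometric analyses allow dependent subspaces and nearly linear sample sizes (Soltanolkotabi & Candès, 2012; Wang et al., 2013; Park et al., 2014; Wang et al., 2022). They require separated subspaces and well-spread samples. List-decoding methods (Bakshi & Kothari, 2021) require moment conditions on the samples instead.

Algebraic methods lift each sample to a tensor power (Vidal et al., 2005; Bhaskara et al., 2019; Chandra et al., 2024). They handle many subspaces without a fixed separation. However, generic samples of a $d$-dimensional subspace have linearly independent lifts until there are more than $d(d+1)/2$ of them, and these methods need at least order $d^2$ samples per subspace.

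Combinatorial methods search for a small linearly dependent set. Exhaustive search needs only $d+1$ samples per subspace but takes time exponential in $d$ (Yang et al., 2016; Jia & Vijayaraghavan, 2026). The closest work to ours is that of Hardt & Moitra (2013). For data in general position in $\mathbb R^D$, they find in polynomial time any subspace holding more than a $d/D$ fraction of the samples. For $k$ equal classes this means $kd<D$, which is again the range of independence.

**Our Contributions.** We alternate between normalizing the data and merging samples into larger bundles according to an LRR affinity.

- Theorem 3.1 recovers the exact block-diagonal representation when $\sum_a d_a$ exceeds the ambient dimension by any constant factor. It uses $O(d_a^{1+\gamma})$ samples per subspace, provided each $d_a$ is at most a small constant fraction of the ambient dimension. To our knowledge, it is the first polynomial-time guarantee in this range with subquadratic sample size and no metric or distributional assumption.
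- Theorem 3.2 bounds the error linearly in the relative amounts of dependence, low-rank corruption and outliers. The constant does not depend on the dimensions, the number of subspaces or the conditioning of the data.

The normalization is a capped version of the isotropic position of Barthe (1998) and Forster (2002). Its computation follows ideas from operator scaling (Garg et al., 2018; Franks et al., 2023; Diakonikolas et al., 2023). Merging uses the rounding of Kleinberg & Tardos (2002), and repeated coarsening is familiar from graph partitioning (Karypis & Kumar, 1998). Our contribution is to show that renormalizing whole bundles lets them grow to size $d$ in a constant number of levels while retaining a constant share of one class.

## 2. Problem Formulation

**Problem 2.1** *The columns of $X=[x_1,\dots,x_n]\in\mathbb R^{D\times n}$ are divided into $k$ unknown classes and possibly some outliers. Class $a$ has $n_a$ samples, generated from a subspace $\mathcal S_a$ of dimension $d_a\ge1$. Find the classes.*

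We study one assumption for clean classes and one for corrupted classes.

**Assumption 1.** Class $a$ lies in $\mathcal S_a$, and there are $n_0\ge0$ outliers. For a given integer $R$, every set of at most $R$ samples that has at most $d_a$ members in each class $a$ is linearly independent.

**Assumption 2.** We observe $X=X_0+E+E'$. In $X_0$, each class consists of $m=Kd$ samples of a $d$-dimensional subspace, any $d$ of which are linearly independent. Here $K$ is an integer and $n=km$. For a given $\varepsilon\in(0,1]$, the matrix $E'$ has at most $\varepsilon n$ nonzero columns, and

$$\Big(kd-\dim\sum_a\mathcal S_a\Big)+\operatorname{rank}(E)\le\varepsilon kd .$$

Assumption 1 describes generic samples from subspaces that are only *locally* independent, in the sense that

$$\dim\sum_{a\in F}\mathcal S_a\ \ge\ \min\Big(R,\sum_{a\in F}d_a\Big)\quad\text{for all }F\subseteq\{1,\dots,k\}. \tag{2}$$

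Indeed, by the theorem of Rado (1942), subspaces $V_1,\dots,V_p$ contain independent vectors $v_i\in V_i$ if and only if $\dim\sum_{i\in J}V_i\ge|J|$ for all $J$. So under (2), with $R\le D$ if there are outliers, Assumption 1 fails only on a proper algebraic set of samples. For equal dimensions and $R=td$ with $t\le k$, condition (2) says that any $t$ of the subspaces are independent.

In Assumption 2 the subspaces may intersect. The errors $E$ and $E'$ may have any magnitude and may depend on $X_0$.

We write $X_J$ for the submatrix with columns in $J$, $\|\cdot\|$ for the spectral norm, and $x_+=\max(x,0)$. Running times are expected bit complexities for rational input. The other conclusions also hold for real input in exact arithmetic.

## 3. Subspace Segmentation via Multilevel LRR

### 3.1. Normalized Low-Rank Representation

We maintain disjoint sets of samples, called *bundles*, each of size at most $g$. Given an integer $K\ge1$, consider

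$$\max\ \|Y\|_F^2\quad\text{s.t.}\quad Y_C=AX_CG_C,\quad \|Y_C\|\le1,\quad \|Y\|^2\le K. \tag{3}$$

The variables are a common $D\times D$ matrix $A$ and a square matrix $G_C$ for each bundle $C$. The matrix $Y$ concatenates the $Y_C$. If the objective reaches $K\operatorname{rank}(X)$, then $Y^TY/K$ is the projector onto the row space of $Y$, which is the solution of (1) for $Y$.

For any feasible $Y$, define the *affinity* and the *deficit* by

$$q(C,C')=\frac1g\|Y_C^TY_{C'}\|_F^2,\qquad \Delta=\sum_C\big(|C|-\|Y_C\|_F^2\big).$$

The affinity is symmetric, and the constraints in (3) give

$$0\le q(C,C')\le1,\qquad \sum_{C'}q(C,C')\le K. \tag{4}$$

A *batch* is a union of bundles, possibly empty. The following lemma is proved in Section 3.4.

**Lemma 3.1** *There is a feasible point $Y$ of (3), whose affinities are computable in polynomial time, such that all disjoint batches $J_1,\dots,J_K$ satisfy*

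$$\|Y\|_F^2\ge\sum_{j=1}^K\operatorname{rank}(X_{J_j})-\tfrac12 .$$

We always use this $Y$. Bundles are combined by the following procedure, with parameters $T\in\mathbb N$ and $\lambda\in(0,1]$.

**Merge$(T,\lambda)$.** Pad the list of bundles to length $n$ with empty bundles of affinity zero. Perform $T$ independent rounds. In each round, draw a *center* $C'$ uniformly from the list, and let it *invite* each bundle $C$ independently with probability $\lambda q(C,C')$. Each bundle joins the *group* of the first round in which it is invited. Bundles that are never invited are dropped. A center need not belong to its own group.

### 3.2. The Basic Messages

**Theorem 3.1** *Let $\omega,L\ge1$ be integers and put $\Theta=(512\omega)^{4^L}$. Suppose that Assumption 1 holds and that, with $\rho=\min_a n_a/d_a$,*

$$\sum_{a=1}^k d_a+\frac{n_0}{\rho}\le\omega R,\qquad R\ge\Theta\max_a d_a,\qquad n_a\ge\Theta d_a^{1+1/L}\quad(1\le a\le k).$$

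*Given $X,R,\omega,L$, a randomized algorithm identifies all classes and outliers with probability at least $1-e^{-n}$. It thereby obtains a representation of the inliers by themselves of the form*

$$Z^*=\operatorname{diag}(Z_1^*,\dots,Z_k^*),\qquad \operatorname{rank}(Z_a^*)=d_a .$$

*Its running time is bounded by a polynomial in the input size that does not depend on $\omega$ or $L$.*

The proof rests on two lemmas. The first plays the role of the block-diagonal property: samples from a common low-dimensional subspace force affinity between their bundles. It is a form of the bound of Welch (1974) and is proved in the appendix.

**Lemma 3.2** *Let $\mathcal A_1,\dots,\mathcal A_k$ be disjoint families of bundles. Let $P_a$ be a set of samples that are contained in bundles of $\mathcal A_a$ and lie in $\mathcal S_a+W$, where $\dim\mathcal S_a\le d$ and $\dim W\le s$. Then*

$$\sum_a\ \sum_{C,C'\in\mathcal A_a}q(C,C')\ \ge\ \frac{\big(\sum_a|P_a|-\Delta-Ks\big)_+^2}{gkd}.$$

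The second lemma applies to arbitrary vectors. If $m$ of $n$ vectors lie in a $d$-dimensional subspace, random sampling finds a dependent set of size about $nd/m$. The lemma improves this size by the factor $\omega$.

**Lemma 3.3** *Let $\omega,L,\Theta$ be as above. Suppose that a $d$-dimensional subspace contains at least $m\ge\Theta d^{1+1/L}$ columns of $X$, and that*

$$R\ge\max\big(\Theta d,\ nd/(\omega m)\big).$$

*Then Algorithm 1 returns a linearly dependent set of at most $R$ columns with probability at least $128^{-L}$.*

The algorithm uses the parameters

$$K=\lceil2\omega m/d\rceil,\quad b=\lceil d^{1/L}\rceil,\quad \Lambda_j=(512\omega)^{4^j},\quad h_j=b\Lambda_j,\quad g_0=1,\quad g_{j+1}=4h_jg_j .$$

> **Algorithm 1: Finding a Small Dependent Set**
>
> Start with singleton bundles. For $j=0,\dots,L$:
> 1. Pack the bundles into batches of at most $R$ samples, opening a new batch only when the next bundle does not fit. If a batch is linearly dependent, return it.
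> 2. If $j=L$, report failure. Otherwise compute the affinities with $g=g_j$ and run Merge$(\lceil n/(8h_j)\rceil,\ h_j/K)$.
> 3. Take the nonempty groups with at most $g_{j+1}$ samples as the new bundles.

**Proof (of Lemma 3.3).** Call the columns in the given subspace inliers. Put

$$u_j=(4b)^j,\qquad N_0=m,\qquad N_{j+1}=\frac{N_j}{4b\Lambda_j^2}.$$

We have $\prod_{j<L}\Lambda_j\le\Theta^{1/3}$ and $d<u_L\le8^Ld\le\Theta^{1/3}d$. Consequently

$$g_L\le\Theta^{2/3}d\le R/2,\qquad N_L\ge\frac{m}{\Theta d}\ge1,\qquad h_j\le2d^{1/L}\Theta^{1/4}\le K\quad(j<L).$$

Thus each call to Merge is valid. Every batch except the last has more than $R/2$ samples, so there are at most $\lceil2n/R\rceil\le K$ batches. Moreover,

$$\frac{u_j^2N_j}{4g_jdK}\ge\frac{32}{\Lambda_j}. \tag{5}$$

For $j=0$ this follows from $K\le4\omega m/d$. Passing from $j$ to $j+1$ multiplies both sides by $\Lambda_j^{-3}$.

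Call a bundle at level $j$ *rich* if it contains at least $u_j$ inliers. There are at least $N_0$ rich bundles at level $0$. Suppose that there are at least $N_j$ at a level $j<L$, and that step 1 does not return. We show that, with probability at least $1/128$, there are at least $N_{j+1}$ at the next level. We omit the index $j$ from $u,g,h,\Lambda$.

All batches are independent, so Lemma 3.1 gives $\Delta\le1/2$. Let $\mathcal A$ be the family of rich bundles. Lemma 3.2 with $k=1$ and $s=0$, followed by (5), yields

$$\frac1{|\mathcal A|}\sum_{C,C'\in\mathcal A}q(C,C')\ge\frac{u^2|\mathcal A|}{4gd}\ge\frac{32K}{\Lambda}.$$

Call $C'\in\mathcal A$ *good* if $\sum_{C\in\mathcal A}q(C,C')\ge16K/\Lambda$. By (4), at least $16|\mathcal A|/\Lambda$ bundles are good.

Fix a round and condition on a good center for it. Each of the following events has probability at most $1/4$.

- The center invites more than $4h$ bundles. The expected number is at most $h$, so Markov's inequality applies.
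- It invites fewer than $8b$ rich bundles. Their number is a sum of independent indicators with mean at least $16h/\Lambda=16b$, so Chebyshev's inequality applies.
- More than half of the rich bundles it invites are also invited in other rounds. There are fewer than $n/(8h)$ other rounds. They are independent of this one, and each invites a given bundle with probability at most $h/n$. The expected proportion is therefore at most $1/8$, and Markov's inequality applies.

If none of these events occurs, the group has at most $g_{j+1}$ samples and at least $4bu=u_{j+1}$ inliers. It is then a rich bundle at level $j+1$.

Let $U$ count the rounds that have a good center and avoid all three events. The number of rounds with a good center is binomial with mean

$$\mu\ge\frac1{8h}\cdot\frac{16N_j}{\Lambda}=8N_{j+1}\ge1 .$$

Hence $\mathbb EU\ge\mu/4$ and $\mathbb EU^2\le\mu+\mu^2\le2\mu^2$. The Paley–Zygmund inequality gives

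$$\Pr(U\ge N_{j+1})\ge\Pr(U\ge\tfrac12\mathbb EU)\ge\frac{(\mathbb EU)^2}{4\,\mathbb EU^2}\ge\frac1{128}.$$

With probability at least $128^{-L}$, the algorithm therefore either returns early or reaches level $L$ with a rich bundle. Such a bundle has more than $d$ inliers, so its batch is dependent and step 1 returns. ∎

**Proof (of Theorem 3.1).** From any dependent set of at most $R$ samples, extract a minimal dependent subset. By Assumption 1, it contains $d_a+1$ samples of some class $a$. By minimality it contains nothing else, and so it spans $\mathcal S_a$.

The samples lying in $\mathcal S_a$ are exactly those of class $a$. Any other such sample, together with $d_a$ members of the class, would violate Assumption 1. Thus every dependent set of size at most $R$ reveals an entire class, which we remove.

Suppose that some classes remain, and that $n'$ samples are left. Let $a$ maximize $n_a/d_a$ among the remaining classes. Then

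$$n'\le\frac{n_a}{d_a}\Big(\sum_{c=1}^k d_c+\frac{n_0}{\rho}\Big)\le\frac{n_a}{d_a}\,\omega R .$$

So Lemma 3.3 applies to the remaining data with $(d,m)=(d_a,n_a)$.

Try every pair $d\le m\le n'$ satisfying the numerical conditions of that lemma, and run Algorithm 1 up to $2n^2$ times for each pair. Since $128^L\le\Theta\le n$, all runs fail with probability at most $e^{-2n}$. A union bound over the $k\le n$ removals gives the stated probability.

After the last class is removed, only outliers remain. They contain no dependent set of size at most $R$, so the search stops. Finally, put $Z_a^*=X_a^\dagger X_a$, where $X_a$ holds class $a$. As $\omega,L\le n$, all parameters and repetition counts are bounded by fixed polynomials in the input size. ∎

### 3.3. Robustness to Corruption and Outliers

Under Assumption 2 the rank of $E$ may be much larger than $d$, so a class may contain no dependent set at all. The affinities still identify most of the classes. We count misclassified samples under the best one-to-one matching of output groups to classes, and count unassigned samples as errors.

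**Theorem 3.2** *Suppose that Assumption 2 holds with $K\ge4\varepsilon^{-3}d^{1/L}$ for an integer $L\ge1$. Given $X,d,K,\varepsilon,L$, a randomized algorithm misclassifies at most $7^{L+3}\varepsilon n$ samples in expectation. Its running time is polynomial in $L$ and the input size.*

Here the bundles at each level have exactly the same size. With $b=\lceil d^{1/L}\rceil$, the sizes are

$$g_j=\min\big(b^j,\ \max(1,\lfloor\varepsilon d\rfloor)\big)\quad(0\le j\le L),\qquad g_{L+1}=d .$$

Start with singletons. At each level $j=0,\dots,L+1$, compute the affinities with $g=g_j$ and run Merge$(T,1)$, where $T=\lceil n/(\varepsilon K)\rceil$. For $j\le L$, cut each group arbitrarily into bundles of size $g_{j+1}$ and discard the remainder. At level $L+1$, output the groups.

**Proof (of Theorem 3.2).** For the analysis, label each singleton by its class. Label each later bundle by the label of the center of the group from which it was cut. Call a sample *correct* if its column of $E'$ is zero and it lies in a bundle labeled by its class. Let $e_j$ be the number of samples that are not correct at level $j$, so that $e_0\le\varepsilon n$.

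Condition on the state at level $j$, and write $g=g_j$. For a bundle $C$, let $Kp(C)$ be its total affinity to bundles with the same label, and $Kp'(C)$ its total affinity to the others. By (4), $p+p'\le1$. We claim that

$$g\sum_Cp(C)\ge n-6e_j-8\varepsilon n. \tag{6}$$

Form $K$ disjoint batches, each with at most $\lfloor d/g\rfloor$ bundles of each label, placing as many bundles as possible. Our choice of sizes ensures $g\lfloor d/g\rfloor\ge(1-\varepsilon)d$.

Let $c_a$ and $y_a$ be the numbers of correct and incorrect samples in bundles labeled $a$. The batches contain at least $\min(c_a,(1-\varepsilon)m-y_a)$ correct samples of class $a$. Since $\sum_a(m-c_a)=e_j$ and $\sum_ay_a\le e_j$, they contain at least $n-\varepsilon n-2e_j$ correct samples in total.

A batch has at most $d$ correct samples from each class. Their clean versions are independent in the external direct sum $\bigoplus_a\mathcal S_a$. Mapping this sum into $\mathbb R^D$ and adding $E$ lowers their rank by at most $\varepsilon kd=\varepsilon n/K$. Lemma 3.1 therefore gives

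$$\Delta\le2e_j+2\varepsilon n+\tfrac12\le2e_j+3\varepsilon n .$$

Apply Lemma 3.2 to the correct samples, with the families given by the labels and $W$ the column space of $E$. Since $K\dim W\le\varepsilon n$,

$$g\sum_Cp(C)\ge\frac{(n-3e_j-4\varepsilon n)_+^2}{n}.$$

The inequality $x_+^2\ge2nx-n^2$ now proves (6).

*Levels $j\le L$.* In one round, a bundle $C$ is invited with probability at most $K/n$. It is invited by a center with its own label with probability $Kp(C)/n$. It therefore joins the group of such a center with probability at least

$$\frac{Kp(C)}n\sum_{\tau=0}^{T-1}\Big(1-\frac Kn\Big)^\tau\ge\big(1-\exp(-1/\varepsilon)\big)p(C)\ge p(C)-\varepsilon .$$

The expected number of nonempty groups is at most $T/g\le2n/(\varepsilon Kg)$. Also $g_{j+1}/g\le2d^{1/L}/\varepsilon\le\varepsilon^2K/2$. Hence cutting discards at most $\varepsilon n$ samples in expectation.

A correct sample stays correct if its bundle joins a center with the same label and the sample is not discarded. By (6),

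$$\mathbb Ee_{j+1}\le7\,\mathbb Ee_j+10\varepsilon n,\qquad\text{and so}\qquad \mathbb Ee_j\le(3\cdot7^j-2)\varepsilon n\quad(0\le j\le L+1). \tag{7}$$

*Level $j=L+1$.* Match class $a$ to the group of the first round whose center has label $a$, if there is such a round. Let $\nu_a$ be the number of bundles labeled $a$, and put $\bar\nu_a=\max(\nu_a,K)$.

Fix a bundle $C$ labeled $a$. Call a round *decisive* if its center has label $a$ or invites $C$. A round is decisive with probability at most

$$\sigma=\min\big(1,\ (\bar\nu_a+Kp'(C))/n\big),$$

and $\sigma\ge K/n$. The bundle joins the matched group if, in the first decisive round, the center both has label $a$ and invites $C$. This has probability at least

$$\frac{Kp}{n}\sum_{\tau=0}^{T-1}(1-\sigma)^\tau\ \ge\ \frac{(1-\varepsilon)Kp}{\bar\nu_a+Kp'}\ \ge\ p-p'-\frac{\bar\nu_a-K}{\bar\nu_a}-\varepsilon ,$$

where $p=p(C)$ and $p'=p'(C)$.

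Multiply by $d$ and sum over the bundles. Use $p'\le1-p$, inequality (6), and $d(\nu_a-K)_+\le y_a$. The bundles that join their matched groups contain at least $n-13e_j-17\varepsilon n$ samples in expectation, and at most $e_j$ of these are incorrect. By (7), the expected error is at most

$$14\,\mathbb Ee_{L+1}+17\varepsilon n\le7^{L+3}\varepsilon n. \qquad∎$$

### 3.4. Solving the Optimization Problem

For independent columns put $\operatorname{vol}(X_I)=\det(X_I^TX_I)^{1/2}$. Choose $B\ge0$ such that

$$\operatorname{vol}(X_I)\ge e^{-B}\prod_{i\in I}\|x_i\|$$

for every independent set $I$. Rational columns can be scaled to integer columns without affecting either assumption. We may then take $B=\sum_{x_i\ne0}\ln\|x_i\|$, which is polynomial in the input size. The value of $B$ affects only the running time.

For an invertible matrix $A$, let $\Pi_C$ be the orthogonal projector onto the column space of $AX_C$, and put $M=\sum_C\Pi_C$. Applying functions to the eigenvalues of $M$, we have

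$$\operatorname{tr}\min(M,K)=\min_{0\preceq F\preceq I}\ \big[\operatorname{tr}(MF)+K\operatorname{tr}(I-F)\big]. \tag{8}$$

The minimum is attained by the projector onto the eigenvectors of $M$ with eigenvalue below $K$.

> **Algorithm 2: Normalizing the Bundles**
>
> Set $A=I$ and $\eta=1/(48n)$. Repeat $\lceil768n^2B\rceil+1$ times:
> 1. Compute $M$ and a feasible $F$ that attains (8) within $1/8$. Record $A$ and the value attained.
> 2. Replace $A$ by $(I+\eta F)A$.
>
> Return the matrix $A$ with the largest recorded value.

**Proof (of Lemma 3.1).** Fix disjoint batches $J_1,\dots,J_K$, and let $r$ be the sum of their ranks. For a set $J$ of samples, let $v_A(J)$ be the logarithm of the factor by which $A$ multiplies volumes in the column space of $X_J$. Define

$$\Psi(A)=\sum_Cv_A(C)-\sum_jv_A(J_j).$$

Initially $\Psi=0$.

Every iterate satisfies $\|Ax\|\ge\|x\|$ for all $x$. Hence $\operatorname{dist}(Ax,AV)\ge\operatorname{dist}(x,V)$ for every subspace $V$, and $v_A$ is nonnegative and increasing under inclusion. Let $I_j$ be a maximal independent subset of $J_j$. Volume is submultiplicative over a partition of the columns, so

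$$v_A(J_j)\le\sum_{C\subseteq J_j}\big[v_A(I_j\cap C)+\ln\operatorname{vol}(X_{I_j\cap C})\big]-\ln\operatorname{vol}(X_{I_j})\le\sum_{C\subseteq J_j}v_A(C)+B .$$

At most $n$ batches are nonempty. Thus $\Psi\ge-nB$ throughout.

Let $O$ be an orthonormal basis of the column space of $AX_J$. One update increases $v_A(J)$ by $\frac12\ln\det(O^T(I+\eta F)^2O)$. Since $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, this increase lies between

$$\eta\operatorname{tr}(O^TFO)-\tfrac94\eta^2|J|\qquad\text{and}\qquad\eta\operatorname{tr}(O^TFO)+\tfrac12\eta^2|J| .$$

Also $\operatorname{tr}(O^TFO)\ge\operatorname{rank}(X_J)-\operatorname{tr}(I-F)$. Therefore $\Psi$ changes by at most

$$\eta\big[\operatorname{tr}(MF)+K\operatorname{tr}(I-F)-r\big]+3\eta^2n .$$

If all recorded values were below $r-1/8$, every step would decrease $\Psi$ by at least $\eta/16=1/(768n)$. This contradicts $\Psi\ge-nB$. The returned matrix therefore satisfies $\operatorname{tr}\min(M,K)\ge r-1/4$. The algorithm does not use the batches, so this holds for all choices of them.

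For the returned $A$, choose $G_C$ so that $AX_CG_C$ consists of an orthonormal basis of the column space of $AX_C$, padded with zero columns. Let $\Phi=\varphi(M)^{1/2}$, where $\varphi(x)=K/\max(x,K)$, and put $Y_C=\Phi AX_CG_C$. Then $\|Y_C\|\le1$ and $YY^T=\min(M,K)$. So $Y$ is feasible, with common matrix $\Phi A$, and has the required norm.

It remains to bound the precision. We have $\|M\|\le n$, and the objective in (8) is linear in $F$. An approximate eigendecomposition gives a near-minimizer. Shrinking it slightly towards $I/2$ allows it to be rounded feasibly to a grid of spacing $1/\operatorname{poly}(n,D,K)$. Then $A$, the $\Pi_C$ and $M$ are rational matrices of polynomial bit length.

Finally,

$$g\,q(C,C')=\operatorname{tr}\big(\Pi_C\,\varphi(M)\,\Pi_{C'}\,\varphi(M)\big).$$

Since $\varphi$ is Lipschitz, this can be computed to $\ell$ bits in time polynomial in $\ell$ and the input size. That suffices to toss the coins of Merge exactly in expected polynomial time. ∎

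### 3.5. The Complete Segmentation Algorithm

Algorithm 3 collects the steps behind Theorem 3.1. It is given neither the number of subspaces nor their dimensions. Under Assumption 1, every class it reports is correct, whatever its random choices.

> **Algorithm 3: Subspace Segmentation by Multilevel LRR**
>
> 1. For each admissible pair $(d,m)$, run Algorithm 1 up to $2n^2$ times on the remaining samples, using Algorithm 2 for the affinities.
> 2. If a dependent set is found, reduce it to a minimal one. Report the samples in its span as a class, remove them, and return to step 1.
> 3. Otherwise report the remaining samples as outliers, and solve (1) separately on each class.

## 4. Examples

The results are theoretical, and the constants are far too large for practical use. The following cases show their scope.

### 4.1. More Subspaces than Independence Allows

Fix $\omega\ge2$ and $L\ge2$. Take $k=\omega t$ subspaces of dimension $d$ in $\mathbb R^{td}$, with $t\ge\Theta$ and $\lceil\Theta d^{1+1/L}\rceil$ samples in each. Generic subspaces satisfy (2) with $R=td$. Theorem 3.1 therefore covers an open dense set of all such configurations, including ones with nearly coincident subspaces or nearly parallel samples.

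In this setting the solution of (1) is not block-diagonal. For large $d$ and generic samples, the tensor lifts of each class are linearly independent in every degree at least two. A random set of $R$ samples is dependent with probability at most $ke^{-\Omega(d)}$.

The sample exponent cannot be reduced below $1$, because any $d$ vectors fit a $d$-dimensional subspace. Taking $L=\lfloor\frac14\log_2\log_2d\rfloor$ gives $\Theta=2^{O(\sqrt{\log d})}$, so $d^{1+o(1)}$ samples per subspace suffice whenever $t\ge\Theta$.

The ratio $k/t$ may also grow. For $t\le k\le t^{1+4^{-L}}/1024$, the choice $\omega=\lceil k/t\rceil$ gives $\Theta\le t$, and the theorem applies with this larger $\Theta$.

### 4.2. One Subspace among Outliers

For $k=1$ and $R=D$, Assumption 1 is the general position condition of Hardt & Moitra (2013). Theorem 3.1 lowers their inlier fraction from $d/D$ to $d/(\omega D)$, provided $D\ge\Theta d$ and there are at least $\Theta d^{1+1/L}$ inliers. Their hardness result does not conflict with this, because its instances are not in general position.

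### 4.3. Corrupted Data

The linear rate in Theorem 3.2 cannot be improved. Let the subspaces be independent, let $m$ be even, and suppose $k'=\lfloor\varepsilon k\rfloor\ge2$. A matrix $E$ of rank $k'd$ can turn $k'$ entire classes into zero vectors.

The same observation then arises from a second segmentation, in which each of these classes is made of halves of two original classes. The two segmentations differ on $k'm/2$ samples. By the triangle inequality, any algorithm has expected error at least $k'm/4\ge\varepsilon n/8$ on one of them.

## 5. Conclusion and Future Work

The block-diagonal representation that LRR gives for independent subspaces remains computable well beyond independence, with nearly linear sample size and no conditions on angles. The price is a more elaborate algorithm, general position, and more samples than (1) needs in the independent case. Geometric and algebraic methods can still handle more subspaces when their stronger hypotheses hold. Three questions remain open.

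- Do $O(d)$ samples per subspace suffice in Theorem 3.1?
- Can the condition $R\ge\Theta d$ be replaced by $R\ge2d$ with subquadratic sample size?
- What is the right extension to dense noise of full rank? Some quantitative form of general position will be necessary.

## Appendix

**Proof (of Lemma 3.2).** Let $C\in\mathcal A_a$. The vectors $v$ for which $G_Cv$ is supported on $P_a\cap C$ form a space of dimension at least $|P_a\cap C|$. Let $O_C$ consist of $|P_a\cap C|$ orthonormal vectors from this space. The columns of $Y_CO_C$ lie in $A(\mathcal S_a+W)$. Since $I-Y_C^TY_C\succeq0$,

$$\|Y_CO_C\|_F^2\ge|P_a\cap C|-\big(|C|-\|Y_C\|_F^2\big).$$

Put $H_a=\sum_{C\in\mathcal A_a}Y_CO_CO_C^TY_C^T$, and let $Q$ be the orthogonal projector onto $(AW)^\perp$. Then $QH_aQ$ has rank at most $d$. As $\sum_aH_a\preceq YY^T\preceq KI$ and $\operatorname{rank}(I-Q)\le s$,

$$\sum_a\operatorname{tr}(QH_aQ)\ge\sum_a|P_a|-\Delta-Ks .$$

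The Frobenius norm is monotone on positive semidefinite matrices and does not increase under compression by $Q$. Hence

$$g\sum_{C,C'\in\mathcal A_a}q(C,C')=\Big\|\sum_{C\in\mathcal A_a}Y_CY_C^T\Big\|_F^2\ge\|QH_aQ\|_F^2\ge\frac{\big(\operatorname{tr}(QH_aQ)\big)^2}{d}.$$

Summing over $a$ and applying the Cauchy–Schwarz inequality completes the proof. ∎

## References

Bakshi, A. and Kothari, P. List-decodable subspace recovery: dimension independent error in polynomial time. In *SODA*, 2021.

Barthe, F. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

Bhaskara, A., Chen, A., Perreault, A., and Vijayaraghavan, A. Smoothed analysis in unsupervised learning via decoupling. In *FOCS*, 2019.

Chandra, P., Garg, A., Kayal, N., Mittal, K., and Sinha, T. Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning. In *ITCS*, 2024.

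Costeira, J. and Kanade, T. A multibody factorization method for independently moving objects. *IJCV*, 1998.

Diakonikolas, I., Tzamos, C., and Kane, D. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *STOC*, 2023.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

Franks, C., Soma, T., and Goemans, M. Shrunk subspaces via operator Sinkhorn iteration. In *SODA*, 2023.

Garg, A., Gurvits, L., Oliveira, R., and Wigderson, A. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *GAFA*, 2018.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

Jia, H. and Vijayaraghavan, A. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

Karypis, G. and Kumar, V. A fast and high quality multilevel scheme for partitioning irregular graphs. *SIAM J. Sci. Comput.*, 1998.

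Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *JACM*, 2002.

Liu, G., Lin, Z., and Yu, Y. Robust subspace segmentation by low-rank representation. In *ICML*, 2010.

Liu, G., Xu, H., and Yan, S. Exact subspace segmentation and outlier detection by low-rank representation. In *AISTATS*, 2012.

Liu, G., Lin, Z., Yan, S., Sun, J., Yu, Y., and Ma, Y. Robust recovery of subspace structures by low-rank representation. *TPAMI*, 2013.

Lu, C., Feng, J., Lin, Z., Mei, T., and Yan, S. Subspace clustering by block diagonal representation. *TPAMI*, 2019.

Park, D., Caramanis, C., and Sanghavi, S. Greedy subspace clustering. In *NIPS*, 2014.

Rado, R. A theorem on independence relations. *Quart. J. Math.*, 1942.

Soltanolkotabi, M. and Candès, E. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

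Vidal, R., Ma, Y., and Sastry, S. Generalized principal component analysis (GPCA). *TPAMI*, 2005.

Wang, P., Liu, H., So, A. M.-C., and Balzano, L. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. In *ICML*, 2022.

Wang, Y.-X., Xu, H., and Leng, C. Provable subspace clustering: when LRR meets SSC. In *NIPS*, 2013.

Welch, L. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 1974.

Yang, Y., Feng, J., Jojic, N., Yang, J., and Huang, T. $\ell^0$-sparse subspace clustering. In *ECCV*, 2016.
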